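\documentclass[10pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\Var}{\operatorname{\mathsf{Var}}}
\newcommand{\si}{\sigma}
\newcommand{\la}{\lambda}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Non-degeneracy by double counting]
{On the Non-degeneracy of Rank Correlation Coefficients: A Proof by Double Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Kendall's $\tau$, Spearman's $\rho$, asymptotic variance, non-degeneracy, support, double counting}

\begin{abstract}
Pinelis showed that Kendall's and Spearman's statistics have nonzero asymptotic variances whenever the support of the underlying continuous distribution contains the vertices and an interior point of an axis-parallel rectangle, and whenever this support has positive area. A simpler, self-contained proof is given. The approximation and density estimates behind the second condition are replaced by one identity, obtained by computing the volume of a subset of $\R^4$ in two ways. The same identity allows area to be replaced by any product of two $\si$-finite measures without point masses.
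\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Let $\mu$ be the joint distribution of real random variables $X$ and $Y$, with marginals $\mu_X$ and $\mu_Y$, and let $F$, $F_X$, $F_Y$ be the corresponding distribution functions. We assume throughout that $F_X$ and $F_Y$ are continuous. This makes $F$ continuous, because an increment of $F$ in one variable is at most the increment of that marginal. Write $S$ for the support of $\mu$. Thus $S$ is closed, $\mu(S)=1$, and every open set that meets $S$ has positive $\mu$-measure. Lebesgue measure on $\R^k$ is denoted by $\la_k$.

Let $\tau$ and $\rho$ be the correlation statistics of Kendall \cite{ken} and Spearman \cite{sp}, computed from $n$ independent copies of $(X,Y)$. By a theorem of Hoeffding \cite{ho}, after centering and multiplication by $\sqrt n$ they converge in law to centered normal distributions. The limiting variances $\si_\tau^2$ and $\si_\rho^2$ are recalled in \eqref{eq:tau} and \eqref{eq:rho}. They can vanish, as they do for $Y=X$. Further distributions with $\si_\tau^2=0$ appear in \cite{pin} and, under the name of conditionally constant permutons, in \cite{bdmw}.

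Pinelis \cite{pin} proved that both variances are positive under either of these conditions:
\begin{itemize}
\item[(A)] for some $x_1<x_2$ and $y_1<y_2$, the set $S$ contains the four points $(x_i,y_j)$ and meets $(x_1,x_2)\times(y_1,y_2)$;
\item[(B)] $\la_2(S)>0$.
\end{itemize}
The sufficiency of (A) is a one-line inclusion--exclusion, which we keep. The work in \cite{pin} lies in deducing (A) from (B). There, a bounded piece of $S$ is approximated from outside by disjoint rectangles, and one of them in which $S$ has density above $2/3$ is selected and rescaled. Fubini's theorem then gives three sections of length above $2/3$, and a union bound shows that they overlap. The standard alternative is a Steinhaus-type argument \cite{st}, in which Lebesgue's density theorem, or the regularity of $\la_2$, makes five nearby translates of $S$ overlap. One could also quote the much stronger theorem of Eggleston \cite{egg}, by which $S$ contains a product of two nonempty perfect sets.

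We show that it is unnecessary to look for a place where $S$ is dense. It is enough to integrate the overlap over \emph{all} triples of sections; see \eqref{eq:main}. Of the steps listed above, only the use of Fubini's theorem remains. This way of counting is classical: it is that of K\H{o}v\'ari, S\'os and Tur\'an \cite{kst} for bipartite graphs, and related continuous arguments about rectangles are used by Carbery, Christ and Wright \cite{ccw} and by Katz \cite{katz}. What is offered here is its application to the non-degeneracy problem.

\section{Kendall's $\tau$}

Hoeffding's formula for the variance (\cite[\S9]{ho}; see also \cite[Proposition~4.2]{pww}) is
\begin{equation}\label{eq:tau}
\si_\tau^2=64\Var d_\tau(X,Y),\qquad
d_\tau(x,y):=F(x,y)-\tfrac12F_X(x)-\tfrac12F_Y(y).
\end{equation}
The first two statements below, with their proofs, follow \cite{pin}.

\begin{proposition}\label{prop:const}
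If $d\colon\R^2\to\R$ is bounded and continuous, and is not constant on $S$, then $\Var d(X,Y)>0$.
\end{proposition}

\begin{proof}
The open set where $d\ne\E d(X,Y)$ meets $S$, so it has positive $\mu$-measure.
\end{proof}

\begin{lemma}\label{lem:A}
Condition {\rm(A)} implies $\si_\tau^2>0$.
\end{lemma}

\begin{proof}
Put $R:=(x_1,x_2]\times(y_1,y_2]$. Its interior meets $S$, so $\mu(R)>0$. Functions of $x$ alone or of $y$ alone cancel in the alternating sum over the vertices, and therefore
\[
\sum_{i,j=1}^2(-1)^{i+j}d_\tau(x_i,y_j)=\mu(R)>0.
\]
Hence $d_\tau$ is not constant on these four points of $S$, and Proposition~\ref{prop:const} applies.
\end{proof}

We come to the main step.

\begin{corollary}\label{cor:B}
Condition {\rm(B)} implies {\rm(A)}, and hence $\si_\tau^2>0$.
\end{corollary}

\begin{proof}
Let $S_x:=\{y\colon(x,y)\in S\}$ and $S^y:=\{x\colon(x,y)\in S\}$. By the Fubini--Tonelli theorem,
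\begin{equation}\label{eq:main}
\int_{\R^3}\la_1(S_a\cap S_b\cap S_c)\,da\,db\,dc=\int_\R\la_1(S^y)^3\,dy,
\end{equation}
since each side is the volume, possibly infinite, of the closed set
\[
\{(a,b,c,y)\in\R^4\colon (a,y),(b,y),(c,y)\in S\}.
\]
The right-hand side is positive, because $\int_\R\la_1(S^y)\,dy=\la_2(S)>0$. Triples with a repeated entry form a null set, so $\la_1(S_a\cap S_b\cap S_c)>0$ for some distinct $a,b,c$. Take three distinct points $u,v,w$ of this intersection. Then $S$ contains the grid $\{a,b,c\}\times\{u,v,w\}$, whose corners and middle point give (A).
\end{proof}

The two remaining criteria of \cite{pin} are special cases.

\begin{corollary}\label{cor:ac}
If $S$ has an interior point, or if $\mu$ has a nonzero absolutely continuous part, then $\si_\tau^2>0$.
\end{corollary}

\begin{proof}
If $\la_2(S)=0$, then $S$ contains no disk and $\mu$ is carried by a $\la_2$-null set. So either hypothesis forces (B).
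\end{proof}

The proof of Corollary~\ref{cor:B} uses neither the regularity nor the translation invariance of $\la_2$, and so it gives more.

\begin{corollary}\label{cor:prod}
Let $\alpha$ and $\beta$ be $\si$-finite Borel measures on $\R$ without point masses. If $(\alpha\otimes\beta)(S)>0$, then {\rm(A)} holds and $\si_\tau^2>0$. In particular, $\si_\tau^2>0$ unless $\mu$ is singular with respect to $\mu_X\otimes\mu_Y$.
\end{corollary}

\begin{proof}
Repeat the proof of Corollary~\ref{cor:B}, using $\alpha$ for the variables $a,b,c$ and $\beta$ for $y$. As there are no point masses, triples with a repeated entry are still null, and a set of positive $\beta$-measure is still infinite. For the last assertion take $\alpha=\mu_X$ and $\beta=\mu_Y$, and recall that $\mu(S)=1$.
\end{proof}

Corollary~\ref{cor:prod} covers cases that (B) misses. For instance, let $\gamma$ be the Cantor distribution on the middle-thirds set $C$, and let $\mu$ have any density with respect to $\gamma\otimes\gamma$. Then $(\gamma\otimes\gamma)(S)>0$, while $\la_2(S)\le\la_2(C\times C)=0$.

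The reason for taking three sections in \eqref{eq:main} is that the middle one supplies the interior point in (A). Four vertices alone would not do: as observed in \cite{pin}, the uniform distribution on the curve $|x|+|y|=1$ has $\si_\tau^2=0$.

\section{Spearman's $\rho$}

Here Hoeffding's formula (\cite[\S9]{ho}; see again \cite[Proposition~4.2]{pww}) is
\begin{equation}\label{eq:rho}
\si_\rho^2=144\Var d_\rho(X,Y),\qquad
d_\rho(x,y):=F_X(x)F_Y(y)-f(x)-g(y),
\end{equation}
where $f(x):=F_X(x)-\E F(x,Y)$ and $g(y):=F_Y(y)-\E F(X,y)$. The function $d_\rho$ is bounded and, by dominated convergence, continuous.

\begin{corollary}\label{cor:rho}
Under the hypothesis of Lemma~\ref{lem:A}, or of any of Corollaries~\ref{cor:B}--\ref{cor:prod}, one also has $\si_\rho^2>0$.
\end{corollary}

\begin{proof}
Each of these hypotheses has been shown to imply (A). With $R$ as in the proof of Lemma~\ref{lem:A},
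\[
\sum_{i,j=1}^2(-1)^{i+j}d_\rho(x_i,y_j)
=\mu_X\big((x_1,x_2]\big)\,\mu_Y\big((y_1,y_2]\big)\ge\mu(R)^2>0.
\]
Thus $d_\rho$ is not constant on $S$, and Proposition~\ref{prop:const} completes the proof.
\end{proof}

\end{document}
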